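# Reward-Independent Weights Can Need Exponentially Many Beliefs to Match the Optimized Tighter Informed Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimized tighter informed bound (OTIB) for POMDPs recomputes its interpolation weights in every iteration. Its cheaper relatives fix the weights in advance, without using the rewards. This paper proves that, in the worst case, this shortcut has an exponential cost, however the weights and belief points are chosen. We construct POMDPs with $O(n)$ states, rewards in $\{0,1\}$ and discount factor $1-\Theta(n^{-2})$ on which OTIB is at most an $\varepsilon$-fraction of the trivial bound $1/(1-\gamma)$, for any fixed $\varepsilon>0$. To get below a $(1-\varepsilon)$-fraction throughout this family, reward-independent weights need $2^{\Omega(n)}$ points. On a second family, OTIB is exact, while sound linear programs with reward-independent constraints need size $2^{|\mathcal S|^{\Omega(1)}}$ to close any constant fraction of the gap left by the fast informed bound. Both results are unconditional.

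## 1 Introduction

Solvers for partially observable Markov decision processes (POMDPs), such as SARSOP [12], certify their policies with an upper bound on the optimal value. A standard way to obtain one is to keep a finite set of beliefs and to write each successor belief as a convex combination of its members. The quality of the bound depends on the set and on the *weights* of these combinations.

Krale, Koops, Junges, Simão and Jansen [11] improve on the fast informed bound (FIB) [8] by using the set of one-step beliefs. Their tighter informed bound (TIB) takes the weights that correspond to revealing the state with a delay. Their entropy-based bound (ETIB) takes the weights of maximal weighted entropy. Their optimized bound (OTIB) takes, in each iteration, the weights that minimize the current value estimate.

OTIB is the tightest of the three, but also by far the most expensive. In the experiments of [11], ETIB exceeds it by less than 2% on every benchmark, and the authors propose to look for further heuristics and combinations of heuristics. This raises the question of how close such heuristics can come to OTIB in general.

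Apart from OTIB, all bounds in [11] choose their weights from the dynamics alone. We show that **no choice of this kind can approximate OTIB in the worst case, unless it uses exponentially many beliefs**. Intuitively, interpolation leaks information about the state to the agent, and only the reward tells which information can be leaked safely.

One might hope to avoid this obstacle by combining heuristics in a single linear program (LP), or by adding valid inequalities. We show that an exponential obstacle remains for all sound LPs whose constraints do not depend on the reward.

**Contributions.** We prove two separations, both for POMDPs with a single observation and a polynomial effective horizon $1/(1-\gamma)$.

- For reward-independent weights, the loss against OTIB can be almost the entire range of values, even with $2^{\Omega(|\mathcal S|)}$ points (Theorem 4.2). The exponent is optimal up to a logarithmic factor.
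- For sound LPs with reward-independent constraints, there are POMDPs with nonpositive rewards on which OTIB finds the true value $-1$, while LPs of size $2^{|\mathcal S|^{\Omega(1)}}$ return at least $-o(1)$ (Theorem 4.4).

Each result holds for almost all rewards in an explicit family, and extends to the best of exponentially many such bounds.

## 2 Problem Setting

We write $[n]=\{1,\dots,n\}$. All our POMDPs have a single observation, so we give the definitions for this case.

**POMDPs.** A *frame* $\langle\mathcal S,\mathcal A,T,\gamma,b_0\rangle$ consists of finite sets of states and actions, transition probabilities $T(s'\mid s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $b_0$. Adding a reward function $R\in\mathbb R^{\mathcal S\times\mathcal A}$ gives a POMDP. A policy $\pi$ is an infinite action sequence. Its *occupancy* is $\rho_\pi(s,a)=\sum_t\gamma^t\Pr(s_t=s,a_t=a)$, and the optimal value is $V^*(R)=\sup_\pi\langle R,\rho_\pi\rangle$.

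**Beliefs.** A belief $b$ is a distribution on $\mathcal S$. We put $R(b,a)=\sum_sb(s)R(s,a)$, and denote the successor belief by $b^a=\sum_sb(s)T(\cdot\mid s,a)$. We identify a state $s$ with the *unit belief* concentrated on it. The set of *one-step beliefs* is
$$\mathcal B_1=\{s^a: s\in\mathcal S,\ a\in\mathcal A\}\cup\{b_0\}.$$

> **Problem statement.** How large must an upper bound be to compete with OTIB, if its structure is chosen from the frame alone?

## 3 Prior Methods

### 3.1 Point Set Bounds

Let $\mathcal B$ be a finite set of beliefs, called *points*. A *weight function* for $b$ is a map $w\colon\mathcal B\to\mathbb R_{\ge0}$ with $\sum_pw(p)\,p=b$. Its values sum to 1. We denote the set of these maps by $\mathcal W_{\mathcal B,b}$.

To represent $b^a$, FIB puts weight $b^a(s)$ on each unit belief $s$. TIB puts weight $b(s)$ on each $s^a$. ETIB uses a $w\in\mathcal W_{\mathcal B_1,b^a}$ that maximizes the weighted average of the entropies of the points.

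**Example 3.1.** Let the state be a pair of fair bits, and let $\mathcal B$ consist of the four beliefs in which exactly one bit is known. The uniform belief can be split by revealing either bit, and both splits have the same entropy. If the agent is later paid for guessing one of the bits, then one split is harmless and the other doubles the value. Which split is harmless depends on the reward.

Adding the uniform belief to $\mathcal B$ repairs this example. We will construct frames that have no small repair.

### 3.2 Optimized Tighter Informed Bound (OTIB)

The function $Q_{\rm OTIB}$ is the unique solution on $\mathcal B_1\times\mathcal A$ of
$$Q(b,a)=R(b,a)+\gamma\max_{a'}\ \min_{w\in\mathcal W_{\mathcal B_1,b^a}}\sum_pw(p)\,Q(p,a'),\tag{1}$$
and $V_{\rm OTIB}(R)=\max_aQ_{\rm OTIB}(b_0,a)$. With the corresponding notation for the other bounds, Theorems 4.2 and 4.4 of [11] give $V^*\le V_{\rm OTIB}\le V_{\rm TIB}\le V_{\rm FIB}$.

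## 4 Limits of Reward-Independent Bounds

We define two classes of bounds and separate each from OTIB. Appendix A contains the full proofs.

### 4.1 Fixed-Weight Bounds

**Definition 4.1.** A *fixed-weight bound with $N$ points* for a frame consists of a family $\mathcal B$ of $N$ beliefs that includes $b_0$, and weight functions $w_{b,a,a'}\in\mathcal W_{\mathcal B,b^a}$ for all $b\in\mathcal B$ and $a,a'\in\mathcal A$. On a reward function $R$, it returns $U(R)=\max_aQ(b_0,a)$, where $Q$ is the unique solution of
$$Q(b,a)=R(b,a)+\gamma\max_{a'}\sum_pw_{b,a,a'}(p)\,Q(p,a').\tag{2}$$

The points and weights may be computed from the frame with unlimited effort. The weights may depend on the next action, and $\mathcal B$ may contain several copies of a belief. The class includes FIB, TIB, ETIB (with ties broken independently of $R$), the versions of TIB with longer delays, and fixed grids [13].

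**Theorem 4.2.** For all integers $n\ge1$ and $q\ge2$, there is a frame with $3n+3$ states, $6n+1$ actions and $1/(1-\gamma)=q^4(n+1)^2$, and a finite family of reward functions $R_y$ with values in $\{0,1\}$, such that:

1. **OTIB is small:** $(1-\gamma)V_{\rm OTIB}(R_y)\le 1/q$ for every $y$.
2. **Fixed weights are almost trivial:** every fixed-weight bound with $N$ points satisfies $(1-\gamma)U(R_y)\ge1-5/q$ for all but a fraction $168\,nN^3\,2^{-n/q^3}$ of the indices $y$.

**The Demolition frame.** Put $\tau=q(n+1)$, $L=q\tau$ and $\gamma=1-1/(q\tau)^2$. The states are $\mathsf{idle}$ (the initial state), $\mathsf{dead}$, $\mathsf{job}_u$ for $u\in[n]$, and the *site states* $(0,0)$ and $(i,c)$ for $i\in[n]$ and $c\in\{0,1\}$. We call $i$ the site and $c$ its color. For $u,j\in[n]$ and $c\in\{0,1\}$, define the belief
$$p_{u,j,c}=\frac1Z\Big[\Big(1-\frac1q\Big)\mathsf{job}_u+\frac1\tau(0,0)+\frac1\tau(j,c)\Big],\qquad Z=1-\frac1q+\frac2\tau .$$
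There are four kinds of actions. Each leaves the states it does not mention unchanged.

- $\mathsf{start}(u)$, for $u\in[n]$, sends every state except $\mathsf{dead}$ to $\mathsf{job}_u$ with probability $1-1/q$, and to each of $(0,0),\dots,(n,0)$ with probability $1/\tau$.
- $\mathsf{paint}(i,c)$, for $i\in[n]$, sends both states of site $i$ to $(i,c)$.
- $\mathsf{blast}(i)$, for $0\le i\le n$, sends the states of site $i$ to $\mathsf{dead}$. It also sends each job state to $\mathsf{idle}$ with probability $1/L$.
- $\mathsf{blur}(j,c)$, for $j\in[n]$, sends each $\mathsf{job}_u$ to a state drawn from $p_{u,j,c}$.

The $\mathsf{blur}$ actions only serve to put the beliefs $p_{u,j,c}$ into $\mathcal B_1$. A fixed-weight bound may use these beliefs too.

For a map $y\colon[n]\to[n]$, let $R_y(\mathsf{job}_u,\mathsf{blast}(i))=1$ if $i\in\{0,y(u)\}$, and let all other rewards be 0.

**Intuition.** To be paid for job $u$, the agent must blast site $0$ or site $y(u)$, and it may be standing on either. OTIB preserves this risk by keeping these two sites together in one point. Fixed weights do not know $y(u)$, so they must keep many sites together. After the agent paints the sites at random, this takes exponentially many points.

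**Size analysis.** OTIB uses $O(n^2)$ distinct points here. For fixed $q$ and $N\le2^{n/(5q^3)}$, a union bound shows that even the minimum of $N$ fixed-weight bounds, with $N$ points each, is almost trivial for nearly all $y$. Hence it does not help to inspect the reward and then select one of these bounds.

**The exponent is optimal up to a factor $O(\log n)$.** This follows from a standard grid argument, for any frame and rewards in $[0,1]$. Take $b_0$ and all beliefs whose entries are multiples of $1/r$. Let $w_{b,a,a'}$ be the law of the empirical distribution $p$ of $r$ independent samples from $b^a$. Then $\mathbb E\|p-b^a\|_1\le\sqrt{|\mathcal S|/r}$. The optimal $Q$-function is $\frac1{1-\gamma}$-Lipschitz in this norm, so contraction gives
$$U-V^*\le\frac{\sqrt{|\mathcal S|/r}}{(1-\gamma)^2}.$$
For fixed $q$, any fixed accuracy on Demolition is therefore reached with $2^{O(n\log n)}$ points.

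A growing horizon is also necessary. Keeping the beliefs of the first $d$ steps and then switching to unit beliefs has error at most $\gamma^d/(1-\gamma)$, and has polynomial size for fixed $d$.

### 4.2 Linear Bounds

We now drop the requirement that the bound interpolates between beliefs.

**Definition 4.3.** A *linear bound of size $N$* for a frame is a function
$$U(R)=\sup\{\langle R,\Lambda f\rangle: f\in\mathbb R^N_{\ge0},\ Ef=e\}$$
such that $U(R)\ge V^*(R)$ for every $R$. The real matrices $\Lambda,E$ and the vector $e$ may depend on the frame in any way, but not on $R$.

Every fixed-weight bound with $N$ points is a linear bound of size $|\mathcal A|(N|\mathcal A|+1)$ (Lemma A.2). Linear bounds can also require several relaxations to agree on a common occupancy, and can include arbitrary valid inequalities.

**Theorem 4.4.** For all integers $k\ge2$ and $M\ge20$, there is a frame with $O(M^7k^9)$ states and actions and $1/(1-\gamma)\le4Mk^2$, and a finite family of reward functions $R_y$ with values in $[-12Mk^2,0]$, such that:

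1. **OTIB is exact:** $V_{\rm OTIB}(R_y)=V^*(R_y)=-1$ for every $y$.
2. **Linear bounds are almost trivial:** every linear bound of size $N$ satisfies $U(R_y)>-20/M$ for all but a fraction $36M^2k^2N\,2^{-k}$ of the indices $y$.

**Labelings.** The construction uses the Sink-of-DAG principle (see [4]). Put
$$n=2Mk,\qquad h=1+(k+1)n,\qquad m=16kn^2hM^2,\qquad\gamma=1-1/h.$$
Note that $h\le4Mk^2$. Arrange $h$ nodes in layers: layer 0 contains only the *root*, and layers $1,\dots,k+1$ contain $n$ nodes each. Number the nodes $0,\dots,h-1$, layer by layer.

A *labeling* $z$ gives each node $v$ a label $z_v\in\Sigma=\{0,\dots,n\}$. The node is *active* if $z_v\ne0$. An active node outside the last layer *points to* the $z_v$-th node of the next layer. Let $\operatorname{def}(z)\le h$ count the *defects* of the following types:

- (i) the root is inactive;
- (ii) a node points to an inactive node;
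- (iii) a node in the last layer is active.

Following the pointers from the root always leads to a defect.

**The Pointer frame.** The states are $\mathsf{wait}_t$ for $0\le t<h$, $\mathsf{hold}_{t,u,j}$ for $0\le u<t<h$ and $0\le j\le m$, and an absorbing state $\mathsf{end}$. The initial state is $\mathsf{wait}_0$. The *ordinary* actions are $0,\dots,m$. For $t\le h-2$, action $i$ sends

- $\mathsf{wait}_t$ to $\mathsf{hold}_{t+1,t,i}$ with probability $1/(h-t)$, and to $\mathsf{wait}_{t+1}$ otherwise;
- $\mathsf{hold}_{t,u,j}$ to $\mathsf{hold}_{t+1,u,j}$.

For $t=h-1$, it sends these states to $\mathsf{end}$. Thus the environment secretly records one of the agent's actions.

Two further actions serve to populate $\mathcal B_1$. The action $\mathsf{stay}$ changes no state. The action $\mathsf{blur}$ sends $\mathsf{hold}_{t,u,j}$ to a state drawn from
$$p_{t,u,j}=\frac{(h-t)\,\mathsf{wait}_t+\mathsf{hold}_{t,u,j}}{h-t+1},$$
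and changes no other state.

The rewards are indexed by the set $\mathcal Y$ of tuples $y=(y_v)_{0\le v<h}$ of tables $y_v\colon[m]\to\Sigma$, which we extend by $y_v(0)=0$. Playing $i$ at time $t$ gives node $t$ the label $y_t(i)$. With $c_t=h\gamma^{-t}\le3h$, we set:

- $R_y(\mathsf{wait}_t,i)=-c_t/(h-t)$ if the label $y_t(i)$ at node $t$ is a defect of type (i) or (iii);
- $R_y(\mathsf{hold}_{t,u,j},i)=-c_t$ if the label $y_u(j)$ makes $u$ point to $t$, and $y_t(i)=0$;
- $R_y(s,\mathsf{stay})=R_y(s,\mathsf{blur})=-3h$ for every state $s$.

All other rewards are 0. For $x\in\{0,\dots,m\}^h$, write $y(x)$ for the labeling $(y_v(x_v))_v$. Let $\rho_x$ be the occupancy of the policy that plays $x_0,\dots,x_{h-1}$ and then 0 forever. Its belief at time $t<h$ is $\frac{h-t}h\mathsf{wait}_t+\frac1h\sum_{u<t}\mathsf{hold}_{t,u,x_u}$, so
$$\langle R_y,\rho_x\rangle=-\operatorname{def}(y(x)).\tag{3}$$

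**Intuition.** OTIB can use the tables $y$ to follow the pointers, keeping one recorded action at a time. A linear bound cannot adapt its constraints to $y$. We show that it then behaves like an argument that adds up facts about $k$ nodes each, and that such an argument cannot certify more than $O(1/M)$ defects.

**Size analysis.** For large $k$, FIB lies in $(-20/M,0]$ for almost all $y$, since it is a linear bound of polynomial size and the rewards are nonpositive. Taking $M$ to be a large constant, **closing any fixed fraction of the gap between FIB and $V^*$ throughout the family requires size $2^{\Omega(|\mathcal S|^{1/9})}$**. Taking $M=k$, bounds of size $2^{k/2}$ close only an $O(1/k)$ fraction for almost all $y$. By a union bound, the same holds for the minimum of several bounds of this total size. OTIB closes the whole gap with at most $2|\mathcal S|$ distinct points.

Unlike in Theorem 4.2, the gap here is large relative to the value, but not relative to the range of the rewards.

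## 5 Related Work

Hauskrecht [8] shows that interpolation with fixed weights turns a POMDP into a finite MDP. Our reading of weights as signals is the classical splitting of beliefs [1]. Poupart, Kim and Kim [16] recompute interpolation weights from value estimates, as OTIB does, so their method lies outside our two classes. Cohen and Parmentier [3] derive LP bounds for POMDPs from valid inequalities that do not involve the reward. We know of no earlier size separation between OTIB and reward-independent bounds.

The proof of Theorem 4.4 uses tools from the theory of extended formulations. The factorization step is due to Yannakakis [19], and we test the factorization against a signed measure as in Rothvoss [18]. Matrices that count witnesses and subtract a constant are studied by Braun and Pokutta [2], Göös, Jain and Watson [5] and Hrubeš [9]. Part [15] gives recent bounds for related perturbed matrices. The hard instances in [2, 5, 15] rest on parity arguments, whereas we need an instance that OTIB can solve.

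Our choice of instance is inspired by Göös et al. [4], who use Sink-of-DAG to separate Resolution from Sherali–Adams proofs with small coefficients. Lemma A.4 is a direct version of that hardness in the form we need. Lemma A.3 is a variant of the junta theorem of Göös et al. [6] (see also [10]), and its proof uses the partition from [7]. We claim no novelty for this lifting method, and include the proof to cover our alphabet and parameters.

## 6 Conclusion

Reward-independent weights can lose almost everything that OTIB gains. In the worst case, repairing this takes exponential size, whether by longer delays, larger point sets or stronger LPs. These results do not conflict with the good performance of ETIB on benchmarks.

The proofs also suggest where better heuristics may be found. Every weight function in our upper bounds on OTIB uses at most one non-unit belief, as in the sawtooth bound [8], and ignores the next action. On these frames, the benefit of OTIB therefore comes from adapting the weights to the reward, and does not require solving LPs. Our lower bounds do not cover heuristics that use the reward freely. We also leave open whether linear bounds can suffer the additive loss of Theorem 4.2.

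## A Proofs

We first prove three auxiliary lemmas, and then treat the two classes of bounds in turn.

### A.1 Auxiliary Lemmas

#### A.1.1 Certificates for OTIB

**Lemma A.1.** Let $b_0\in\mathcal B\subseteq\mathcal B_1$ and $F\colon\mathcal B\to\mathbb R$. Suppose that for all $b\in\mathcal B$ and $a\in\mathcal A$ there is a $w\in\mathcal W_{\mathcal B,b^a}$ with
$$R(b,a)+\gamma\sum_pw(p)F(p)\le F(b).\tag{4}$$
Then $V_{\rm OTIB}(R)\le F(b_0)$.

*Proof.* Let $\Delta$ be the maximum of $Q_{\rm OTIB}(b,a)-F(b)$ over $\mathcal B\times\mathcal A$. Inserting the given $w$ in (1) yields $Q_{\rm OTIB}(b,a)\le F(b)+\gamma\Delta$. Hence $\Delta\le\gamma\Delta$, so $\Delta\le0$. ∎

#### A.1.2 Weights as Signals

A fixed-weight bound defines a *signal process*. The states evolve as in the POMDP, and $p_0=b_0$. The agent chooses $a_t$ using its earlier signals and private randomness. For $t\ge1$, it then receives the signal $p_t=p\in\mathcal B$ with probability
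$$\frac{w(p)\,p(s_t)}{b(s_t)},\qquad\text{where } b=p_{t-1}^{a_{t-1}}\text{ and }w=w_{p_{t-1},a_{t-1},a_t}.$$

**Lemma A.2.** For a fixed-weight bound $U$ with $N$ points:

1. The agent's belief about $s_t$ is $p_{t-1}^{a_{t-1}}$ before the signal and $p_t$ after it. In particular, signals never enlarge the support of the belief.
2. The optimal expected discounted return in the signal process is $U(R)$.
3. $U$ is a linear bound of size $|\mathcal A|(N|\mathcal A|+1)$.

*Proof.* If $s_t$ has distribution $b$ given the agent's knowledge, then $(s_t,p_t)=(s,p)$ has probability $w(p)p(s)$. This proves the first claim by induction, and shows that $p_t$ has distribution $w$.

The agent therefore controls a finite MDP. Its states, which we call *contexts*, are an initial context and the pairs $(p,a)$. In context $(p,a)$, action $a'$ leads to $(p',a')$ with probability $w_{p,a,a'}(p')$ and pays $R(p',a')$. In the initial context the same holds with $p'=b_0$. If $v$ is the optimal value function of this MDP, then $R(p,a)+\gamma v(p,a)$ solves (2). This gives the second claim.

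The agent may ignore its signals, so $U\ge V^*$. The standard dual LP of a discounted MDP [17, Section 6.9] has one nonnegative variable for each context and action. Its equations do not involve $R$, and its objective is linear in $R$. This gives the third claim. ∎

#### A.1.3 Rectangles

Here we use the parameters of Section 4.2. A *term* is the indicator of a condition that fixes the labels of at most $k$ nodes. For a labeling $z$, let $\Pr_z$ be the uniform distribution on the pairs $(x,y)\in[m]^h\times\mathcal Y$ with $y(x)=z$. Under $\Pr_z$, the vector $x$ is uniform.

We use the hypercontractive inequality [14, Chapter 9]. It states that a multilinear polynomial $\psi=\sum_I\hat\psi(I)\prod_{i\in I}\sigma_i$ in independent uniform signs satisfies, for $k\ge2$,
$$\|\psi\|_k^2\le\sum_I(k-1)^{|I|}\hat\psi(I)^2 .$$

**Lemma A.3.** For all $X\subseteq[m]^h$ and $Y\subseteq\mathcal Y$, there is a nonnegative linear combination $g$ of terms such that, for every $z$,
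$$\big|\Pr\nolimits_z(X\times Y)-g(z)\big|\le g(z)/M+2^{1-k}.$$
If $X=[m]^h$, then $g$ can be taken to be the constant $|Y|/|\mathcal Y|$.

*Proof.* We first partition $X$. While the remaining set has density at least $2^{-k}$ in $[m]^h$, choose an inclusion-maximal set $I$ of nodes for which some assignment $x_I=\alpha$ has probability at least $(2/m)^{|I|}$ in the remaining set. The empty set has this property, so $I$ exists. Remove the part $X'$ of the remaining set on which $x_I=\alpha$. By maximality,
$$\Pr_{x\in X'}(x_J=\beta)\le(2/m)^{|J|}\quad\text{for all $J$ disjoint from $I$ and all }\beta\in[m]^J.\tag{5}$$
The density of $X'$ is at least $2^{-k}(2/m)^{|I|}$ and at most $m^{-|I|}$, so $|I|\le k$. The final remainder contributes less than $2^{-k}$ to $\Pr_z(X\times Y)$.

Fix a part $X'$ and a labeling $z$. Let $\tilde y$ be uniform subject to $\tilde y_v(\alpha_v)=z_v$ for $v\in I$, and put $g'(z)=\Pr(\tilde y\in Y)$. This depends only on $z_I$, so $g'$ is a nonnegative combination of terms. Under $\Pr_z$ conditioned on $x\in X'$, the law of $y$ has the following density with respect to the law of $\tilde y$:
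$$\phi=\mathbb E_{x\in X'}\prod_{v\notin I}(1+\xi_{v,x_v}),\qquad\xi_{v,i}=(n+1)\mathbf 1[\tilde y_v(i)=z_v]-1.$$

The $\xi_{v,i}$ with $v\notin I$ are independent, have mean zero and lie in $[-n,n]$. Given $\xi$, draw independent signs with $\mathbb E[n\sigma_{v,i}\mid\xi]=\xi_{v,i}$. Unconditionally, these signs are independent and uniform. Since $\phi-1$ is multilinear in $\xi$, Jensen's inequality shows that replacing $\xi$ by $n\sigma$ does not decrease its $k$-norm. Hypercontractivity and (5) now give
$$\|\phi-1\|_k^2\le\sum_{\substack{J\ne\emptyset\\J\cap I=\emptyset}}(kn^2)^{|J|}\sum_\beta\Pr_{x\in X'}(x_J=\beta)^2\le\Big(1+\frac{2kn^2}m\Big)^h-1\le\frac1{4M^2}.$$
By Hölder's inequality,
$$\big|\Pr\nolimits_z(y\in Y\mid x\in X')-g'(z)\big|\le\frac{g'(z)^{1-1/k}}{2M}\le\frac{g'(z)+2^{-k}}M .$$
For the last step, distinguish whether $g'(z)\ge2^{-k}$.

Let $g$ be the sum of the functions $g'$, weighted by the densities of their parts. Adding the errors proves the first claim. If $X=[m]^h$, there is a single part with $I=\emptyset$, which proves the second. ∎

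### A.2 Fixed-Weight Bounds

**Proof of Theorem 4.2(1).** Let $\mathcal B$ consist of all unit beliefs and all beliefs $p_{u,y(u),c}$. Every state is left unchanged by some action, so $\mathcal B\subseteq\mathcal B_1$. Put $K=L\tau=\frac1{q(1-\gamma)}$. Define $F(\mathsf{dead})=0$, $F(\mathsf{job}_u)=K+L$, and $F=K$ on the rest of $\mathcal B$.

Since $F\ge0$, it suffices to check (4) with $\gamma$ replaced by 1. The case $b=\mathsf{dead}$ is trivial. The other cases are as follows.

- *The action is $\mathsf{start}(u)$.* There is no reward, and $b^a$ is $Zp_{u,y(u),0}$ plus a nonnegative combination of site states. The left side is $K\le F(b)$.
- *$b$ is $\mathsf{idle}$ or a site state, with any other action.* There is no reward, and $b^a$ is a unit belief other than a job. The left side is at most $K$.
- *$b=\mathsf{job}_u$, with any other action.* Split $b^a$ into unit beliefs. A blast gives at most $1+(1-\frac1L)(K+L)+\frac KL=K+L$. Painting and blurring pay nothing, so they give at most $K+L$.
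- *$b=p_{u,y(u),c}$, with a paint action.* There is no reward, and $b^a=p_{u,y(u),c'}$ for some $c'$.
- *$b=p_{u,y(u),c}$, with a blur or a blast outside $\{0,y(u)\}$.* There is no reward. The mass on $\mathsf{job}_u$ is multiplied by some $\lambda\le1$, and the masses on the two site states do not decrease. So $b^a$ is $\lambda b$ plus a nonnegative combination of states other than jobs, which gives at most $K$.
- *$b=p_{u,y(u),c}$, with $\mathsf{blast}(0)$ or $\mathsf{blast}(y(u))$.* One of the two site states moves to $\mathsf{dead}$. Splitting into unit beliefs gives at most
$$\frac1Z\Big[\Big(1-\frac1q\Big)(K+L)+\frac K\tau\Big]=K+\frac1Z\Big[\Big(1-\frac1q\Big)L-\frac K\tau\Big]\le K.$$

Lemma A.1 yields $V_{\rm OTIB}(R_y)\le F(\mathsf{idle})=K$. ∎

**Proof of Theorem 4.2(2).** By Lemma A.2, it suffices to give a good strategy for the signal process.

*The strategy.* The agent plays rounds of $\tau$ steps. In each round it draws $u\in[n]$ and $x\in\{0,1\}^n$ uniformly, and plays
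$$\mathsf{start}(u),\ \mathsf{paint}(1,x_1),\ \dots,\ \mathsf{paint}(n,x_n).$$
Let $\hat b$ be its belief when it chooses the next action, and let $J\subseteq[n]$ be the set of nonzero sites that have positive mass in $\hat b$. For the rest of the round it plays $\mathsf{blast}(y(u))$ if $y(u)\notin J$, and $\mathsf{blast}(0)$ otherwise.

Let $G$ be the event that the start action leads to $(0,0)$. Almost surely, the true state lies in the support of $\hat b$. So the agent can enter $\mathsf{dead}$ in this round only if $G$ occurs and $y(u)\in J$.

*Few sites stay together.* For a round that begins in context $\omega$, define
$$D(\omega,u,j)=\tau\Pr(G\text{ and }j\in J\mid\omega,u)\in[0,1].$$
This depends neither on $y$ nor on the earlier history. Indeed, $\omega$ determines the distribution of the state, and the first $n+1$ actions of the round do not use $y$.

Signals do not enlarge the support, so $\hat b$ has no mass on any state $(i,1-x_i)$. The belief $\hat b$ is determined by the last signal and $x_n$, so it is one of at most $2N$ fixed candidates. A candidate with $|J|\ge r$ is compatible with at most a fraction $2^{-r}$ of the vectors $x$. Since $x$ is uniform given $\omega$, $u$ and $G$,
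$$\Pr(G\text{ and }|J|\ge r\mid\omega,u)\le\frac1\tau\min\{1,\,2N2^{-r}\}.$$
Summing over $r\ge1$ gives
$$\sum_jD(\omega,u,j)\le\log_2N+3 .$$

*Most rewards are good.* Call $y$ *good* if $\sum_uD(\omega,u,y(u))\le n/q^3$ for every context $\omega$. For uniform $y$ and fixed $\omega$, the summands are independent, each with mean at most $(\log_2N+3)/n$. Using $2^d\le1+d$ on $[0,1]$, we get
$$\mathbb E_y\,2^{\sum_uD(\omega,u,y(u))}\le\exp(\log_2N+3)\le21N^2 .$$
There are $N(6n+1)+1\le8nN$ contexts. By Markov's inequality and a union bound, the fraction of $y$ that are not good is at most $168\,nN^32^{-n/q^3}$.

*The return.* Fix a good $y$. In each round, the agent enters $\mathsf{dead}$ with probability at most $1/(q^3\tau)$. Let $\Theta$ be an independent time with $\Pr(\Theta=t)=(1-\gamma)\gamma^t$. Then $(1-\gamma)U(R_y)$ is at least the probability that the reward at time $\Theta$ is 1. This reward is 1 unless one of the following occurs.

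1. $\Theta$ is among the first $n+1$ steps of its round. Since $\gamma^\tau\ge1/2$, this has probability at most $(n+1)/(\tau\gamma^\tau)\le2/q$.
2. The agent entered $\mathsf{dead}$ in an earlier round. This has probability at most $\frac{\mathbb E\Theta}\tau\cdot\frac1{q^3\tau}\le1/q$.
3. The start action of this round led to a site state. This has probability at most $1/q$.
4. The job state has already moved to $\mathsf{idle}$ in this round. This has probability at most $\tau/L=1/q$.

Hence $(1-\gamma)U(R_y)\ge1-5/q$. ∎

### A.3 Linear Bounds

**Proof of Theorem 4.4(1).** Always playing 0 produces exactly one defect, so $V^*(R_y)\ge-1$ by (3). Since OTIB is sound, it remains to prove $V_{\rm OTIB}(R_y)\le-1$.

Let $\mathcal B\subseteq\mathcal B_1$ consist of all unit beliefs and those $p_{t,u,j}$ for which the label $y_u(j)$ makes $u$ point to a node $v\ge t$. Put
$$F(\mathsf{wait}_0)=-1,\qquad F(p_{t,u,j})=-\frac{c_t}{h-t+1},$$
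and $F=0$ on the other unit beliefs.

As $F\le0$, splitting into unit beliefs proves (4) whenever $R_y(b,a)\le F(b)$. This covers the actions $\mathsf{stay}$ and $\mathsf{blur}$, and all unit beliefs except $\mathsf{wait}_0$. Now let $i$ be an ordinary action.

At $\mathsf{wait}_0$, the reward is $-1$ if $y_0(i)=0$. Otherwise the successor is $p_{1,0,i}\in\mathcal B$, and $\gamma F(p_{1,0,i})=-1$.

At $b=p_{t,u,j}$, let $v\ge t$ be the node that $u$ points to. If $v=t$ and either $y_t(i)=0$ or $t$ lies in the last layer, then $R_y(b,i)\le-c_t/(h-t+1)=F(b)$. In all other cases $t\le h-2$, and
$$b^i=\frac{(h-t-1)\,\mathsf{wait}_{t+1}+\mathsf{hold}_{t+1,u,j}+\mathsf{hold}_{t+1,t,i}}{h-t+1}.$$
Let $p'=p_{t+1,u,j}$ if $v>t$, and $p'=p_{t+1,t,i}$ if $v=t$. In both cases $p'\in\mathcal B$. Put weight $\frac{h-t}{h-t+1}$ on $p'$ and the rest on the other hold state. The reward is nonpositive, so the left side of (4) is at most
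$$-\gamma\cdot\frac{h-t}{h-t+1}\cdot\frac{c_{t+1}}{h-t}=F(b).$$
Lemma A.1 completes the proof. ∎

For the lower bound, we define three distributions $\mu_1,\mu_2,\mu_M$ on labelings, such that a labeling from $\mu_j$ has exactly $j$ defects.

For $j\in\{2,M\}$, independently in each of the layers $1,\dots,k+1$, assign the colors $1,\dots,j$ to $j$ distinct uniformly random nodes. The root gets color 1. Each colored node points to the node of its color in the next layer, or has label 1 if it lies in the last layer. All uncolored nodes are inactive. This defines $\mu_j$.

To sample from $\mu_1$, first sample from $\mu_2$. Then pick one of the two active nodes in the last layer uniformly at random, make it inactive, and redirect its predecessor to the other one.

**Lemma A.4.** Every term $C$ satisfies $\mu_2(C)\le2\mu_1(C)+\frac8{M^2}\mu_M(C)$.

*Proof.* Assume $\mu_2(C)>0$. Call a node *forced* if $C$ gives it a nonzero label or makes some node point to it. Each layer $l\ge1$ has $d_l\le2$ forced nodes.

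Suppose first that $d_{k+1}\le1$. In any labeling from $\mu_2$ that satisfies $C$, some active node in the last layer is not forced. Then $C$ mentions neither this node nor its predecessor. The modification that defines $\mu_1$ picks this node with probability $1/2$, and in that case preserves $C$. Hence $\mu_1(C)\ge\mu_2(C)/2$.

Suppose now that $d_{k+1}=2$. The pointers fixed by $C$ arrange the forced nodes into disjoint paths, which we call *segments*. A segment has at most $k$ edges, so a segment that contains the root cannot reach layer $k+1$. Thus at least two segments avoid the root.

For $j\in\{2,M\}$, a sample from $\mu_j$ satisfies $C$ exactly if the nodes of each segment share a color and the nodes that $C$ declares inactive are uncolored. Therefore
$$\mu_j(C)=\chi_j\,\theta_j\prod_{l=1}^{k+1}\frac{(n-d_l)!}{n!}.$$
Here $\chi_j$ counts the colorings of the segments in which segments that share a layer get different colors, and the root's segment (if any) gets color 1. The factor $\theta_j$ is the probability, given such a coloring, that the nodes declared inactive are uncolored. Each of these at most $k$ nodes is colored with conditional probability $(j-d_l)/(n-d_l)\le j/n$. So $\theta_M\ge1-Mk/n=1/2$, while $\theta_2\le1$.

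To compute $\chi_j$, color the segments in order of their first layer. An earlier segment that shares a layer with the current one must meet the current one's first layer, so there is at most one. Each segment that avoids the root thus has $j$ choices if there is no such earlier segment, and $j-1$ choices otherwise. It contributes a factor of at least $M/2$ to $\chi_M/\chi_2$. Hence $\mu_M(C)\ge\frac{M^2}8\mu_2(C)$. ∎

**Proof of Theorem 4.4(2).** Write $\epsilon=1/M$, $\delta=20\epsilon\le1$ and $\zeta=2^{1-k}$. Let $Y_0=\{y:U(R_y)\le-\delta\}$ and $\kappa=|Y_0|/|\mathcal Y|$. On $[m]^h\times\mathcal Y$, define
$$\Phi(x,y)=(\operatorname{def}(y(x))-\delta)\,\mathbf 1[y\in Y_0].$$

*Factorization.* The set $\{\Lambda f:f\ge0,\ Ef=e\}$ is a polyhedron. It contains each $\rho_x$, since otherwise a separating hyperplane would give an $R$ with $U(R)<V^*(R)$. Choose a feasible $f_x$ with $\Lambda f_x=\rho_x$.

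For $y\in Y_0$, LP duality gives a vector $d_y$ with $E^\top d_y\ge\Lambda^\top R_y$ and $\langle d_y,e\rangle=U(R_y)$. By (3),
$$\operatorname{def}(y(x))-\delta=\big(-\delta-U(R_y)\big)+\langle E^\top d_y-\Lambda^\top R_y,\ f_x\rangle .$$
So $\Phi$ is a sum of $N+1$ products $\alpha(x)\beta(y)$ of nonnegative functions, where $\beta$ vanishes outside $Y_0$. Each product is at most $h$, so we can rescale its factors to satisfy $\alpha\le1$ and $\beta\le h$. Then
$$\alpha(x)\beta(y)=h\int_0^1\!\!\int_0^1\mathbf 1[\alpha(x)>r]\,\mathbf 1[\beta(y)>hr']\,dr\,dr'.\tag{6}$$

*A signed measure.* Let $P_j=\mathbb E_{z\sim\mu_j}\Pr_z$, put $\lambda=\frac{1+\epsilon}{1-\epsilon}$, and define
$$\nu=\lambda\,(2P_1+8\epsilon^2P_M)-P_2 .$$
We write $\nu(\Phi)$ and $\mu_j(g)$ for integrals. For any $X\times Y$, take $g$ from Lemma A.3. Then
$$\nu(X\times Y)\ge(1+\epsilon)\big[2\mu_1(g)+8\epsilon^2\mu_M(g)-\mu_2(g)\big]-\big(\lambda(2+8\epsilon^2)+1\big)\zeta\ge-4\zeta,$$
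because the square bracket is nonnegative by Lemma A.4, and $\epsilon\le1/20$. Together with (6), this gives
$$\nu(\Phi)\ge-4(N+1)h\zeta.\tag{7}$$

*Evaluating $\nu(\Phi)$.* Under $P_j$ there are exactly $j$ defects. By the last claim of Lemma A.3, $|P_j(y\in Y_0)-\kappa|\le\epsilon\kappa+\zeta$. Hence
$$\begin{aligned}\nu(\Phi)&=2\lambda(1-\delta)P_1(y\in Y_0)+8\lambda\epsilon^2(M-\delta)P_M(y\in Y_0)-(2-\delta)P_2(y\in Y_0)\\&\le\kappa\big[(1+\epsilon)\lambda(2-32\epsilon)-(1-\epsilon)(2-20\epsilon)\big]+5\zeta .\end{aligned}$$
Since $(1+\epsilon)\lambda\le1+4\epsilon$, the square bracket is at most $(2-24\epsilon)-(2-22\epsilon)=-2\epsilon$. Comparing with (7), we conclude that
$$\kappa\le M\big(4(N+1)h+5\big)2^{-k}\le9MNh\,2^{-k}\le36M^2k^2N\,2^{-k}.\qquad∎$$

## References

1. R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
2. G. Braun and S. Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. *SODA*, 2015.
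3. V. Cohen and A. Parmentier. Future memories are not needed for large classes of POMDPs. arXiv:2205.02580, 2022.
4. M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere and R. Tao. Separations in proof complexity and TFNP. arXiv:2205.02168, 2022.
5. M. Göös, R. Jain and T. Watson. Extension complexity of independent set polytopes. arXiv:1604.07062, 2016.
6. M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM J. Comput.*, 2016.
7. M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. arXiv:1703.07666, 2017.
8. M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *JAIR*, 2000.
9. P. Hrubeš. On ε-sensitive monotone computations. *Computational Complexity*, 2020.
10. P. Kothari, R. Meka and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC*, 2017.
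11. M. Krale, W. Koops, S. Junges, T. D. Simão and N. Jansen. Tighter value-function approximations for POMDPs. *AAMAS*, 2025. arXiv:2502.06523.
12. H. Kurniawati, D. Hsu and W. S. Lee. SARSOP: Efficient point-based POMDP planning by approximating optimally reachable belief spaces. *RSS*, 2008.
13. W. S. Lovejoy. Computationally feasible bounds for partially observed Markov decision processes. *Operations Research*, 1991.
14. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
15. F. Part. Nonnegative rank bounds for the algebraic monotone calculus. arXiv:2611.01055, 2026.
16. P. Poupart, K.-E. Kim and D. Kim. Closing the gap: Improved bounds on optimal POMDP solutions. *ICAPS*, 2011.
17. M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
18. T. Rothvoss. The matching polytope has exponential extension complexity. *J. ACM*, 2017.
19. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *JCSS*, 1991.
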